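# Exact controllability and minimal time for a class of bilinear control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which generators can be exactly controlled by a bilinear system with finitely many scalar $L^p$ controls and $L^p$-admissible control operators. First, for $1<p<\infty$ and any Banach space, we show that if the span of a reachable set is non-meagre, then the generator is already exactly controllable by finitely many additive admissible inputs. Second, we consider a skew-adjoint generator on an infinite-dimensional Hilbert space and $m$ real $L^2$ controls. The infimum of the times in which an open set can be reached, taken over all admissible systems and initial states, equals $\pi/m$ times the upper uniform density of the frequencies. Neither result restricts the size of the controls. As an application, the bilinear Schrödinger equation with $C^3$ potentials and finitely many $L^2$ controls, on a smooth bounded domain of dimension at least three, reaches only a meagre set of normalized states in $H^3_{(0)}$.

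## 1. Introduction

Many distributed systems are actuated through a few scalar parameters that multiply the state, such as the amplitude of an electric field or the flow velocity in a pipe. Together with additive controls, they lead to systems of the form

$$
\dot x(t)=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad x(0)=x_0. \tag{$\Sigma$}
$$

Here $A$ generates a $C_0$-semigroup on a Banach space $X$, the map $F\colon U_1\times X\to Z$ is bounded and bilinear, and $B_1\in\mathcal L(Z,X_{-1})$ and $B_2\in\mathcal L(U_2,X_{-1})$ are admissible control operators. Mild solutions were constructed in [13]. Classical solutions, continuous dependence and passivity are studied by Dahmani, Gernandt, Hosfeld, Reis and Tasci [11]. We are concerned with the states that $(\Sigma)$ can reach when $U_1$ and $U_2$ are finite-dimensional.

For bounded control operators, Ball, Marsden and Slemrod [2] showed that the reachable set lies in a countable union of compact sets. It is therefore meagre if $\dim X=\infty$. This obstruction has been extended to less regular controls, to semilinear equations and to certain unbounded potentials [7, 8, 10, 12, 14]. These extensions also rest on compactness.

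For admissible control operators, compactness can fail. Beauchard and Laurent [6] proved local exact controllability of one-dimensional Schrödinger and wave equations with one bilinear control, and the regularizing effect on which they rely is an instance of $L^2$-admissibility. Thus the class $(\Sigma)$ contains exactly controllable systems, and it is natural to ask which generators occur. Can finitely many multiplicative controls succeed where every finite family of additive controls fails? How fast can they act?

The negative results that we know of in this non-compact regime concern linearized or local problems. Beauchard, Chitour, Kateb and Long [5] showed that a linearized Schrödinger equation is not spectrally controllable in dimension three and needs a positive time in dimension two. For a bilinear wave equation on $(0,1)$, Beauchard [4] identified the critical time $2$ near a constant trajectory. For the bilinear Schrödinger equation itself, Nersesyan and Nersisyan proved non-controllability in Sobolev spaces of lower order [17], and suggested in [18] that the multidimensional equation is not exactly controllable in finite time. Linearization alone cannot settle such questions, because a smooth surjection between infinite-dimensional spaces need not have a surjective derivative anywhere [3].

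This paper answers both questions. The first main result, Theorem 1, holds on every Banach space and for every $1<p<\infty$. If the span of a reachable set of $(\Sigma)$ is non-meagre, then some time-invariant linear system with generator $A$ and finitely many $L^p$-admissible inputs is exactly controllable. For all other generators, the Ball–Marsden–Slemrod obstruction persists for every choice of admissible control operators.

The second main result, Theorem 2, concerns skew-adjoint generators and $m$ real $L^2$ controls. Let $\operatorname{dens}A$ be the upper uniform density of the frequencies of $A$. If $m\tau<\pi\operatorname{dens}A$, then the set reached up to time $\tau$ is always meagre. If $m\tau>\pi\operatorname{dens}A$, then a suitable purely multiplicative system is locally exactly controllable in time $\tau$. The first assertion is a nonlinear counterpart of Landau's density condition for interpolation [15].

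The proofs combine two observations. Every linearization of $(\Sigma)$ is close in operator norm to the input map of a time-invariant system with generator $A$. Moreover, when a control is split into martingale differences, the Taylor remainders of the successive increments are too small to fill a ball. The tools used to exploit this are classical: Volterra series (used for bounded operators in [7]), the gliding hump method, martingale inequalities, and Landau's count of time-frequency degrees of freedom.

Section 2 analyzes the end-point map, and Section 3 proves the two theorems. Section 4 treats Schrödinger, wave and diffusion equations. Section 5 lists what remains open.

### Notation

All spaces are real. A complex space is regarded as a real one, and a complex control counts as two real controls. We write $(T(t))_{t\ge0}$ for the semigroup generated by $A$, and $X_{-1}$, $T_{-1}$, $A_{-1}$ for the extrapolation space and the extensions to it [20]. Throughout, $1<p<\infty$ and $1/p+1/q=1$. A set is *meagre* if it is a countable union of nowhere dense sets. The symbols $\varepsilon_n$ denote independent symmetric random signs, and $\mathbb E$ denotes expectation. The constant $C$ may change from line to line.

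## 2. The end-point map and its linearizations

**Definition 1.** Let $Z$ be a Banach space. An operator $B\in\mathcal L(Z,X_{-1})$ is *$L^p$-admissible* if, for some $t>0$,
$$
(\Phi f)(t):=\int_0^tT_{-1}(t-s)Bf(s)\,ds\in X\qquad\text{for all }f\in L^p(0,t;Z).
$$
The pair $(A,B)$ is *exactly controllable* if, in addition, $f\mapsto(\Phi f)(t)$ maps onto $X$ for some $t>0$. A vector $b\in X_{-1}$ is identified with an operator on $\mathbb R$, and its input map is denoted by $\Phi^b$.

We call $(\Sigma)$ an *$L^p$-admissible system with $m$ controls* if $B_1$ and $B_2$ are $L^p$-admissible and $1\le m=\dim U_1+\dim U_2<\infty$.

For admissible $B$, the map $\Phi$ is bounded from $L^p(0,\tau;Z)$ to $C([0,\tau];X)$ for every $\tau>0$; see [11, Rem. 1] and [20, Ch. 4].

Fix an $L^p$-admissible system with $m$ controls, an initial state $x_0$, and $\tau>0$. After replacing $Z$ by $Z\times U_2$ and setting $B=[B_1\ B_2]$, the system reads
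$$
\dot x=Ax+B\sum_{i=1}^mu_i\,g_i(x),\qquad g_i(x)=G_ix+z_i,
$$
with scalar controls $u_i$, operators $G_i\in\mathcal L(X,Z)$ and vectors $z_i\in Z$. We rescale the norm of $Z$ so that $\|G_i\|\le1$. We write $g=(g_1,\dots,g_m)$ and $u\cdot\zeta=\sum_iu_i\zeta_i$.

The control space is $\mathcal U=L^p(\Xi)$, where $\Xi=(0,\tau)\times\{1,\dots,m\}$. Its closed ball of radius $R$ is $\mathcal U_R$. There is $\kappa>0$ such that
$$
\Big\|\Phi\Big(\sum_{i=1}^mf_i\Big)(t)\Big\|^p\le\kappa^p\sum_{i=1}^m\int_0^t\|f_i(s)\|^p\,ds,\qquad 0\le t\le\tau. \tag{1}
$$
Define $K_u\xi=\Phi(\sum_iu_iG_i\xi)$ on $C([0,\tau];X)$. Iterating (1) gives $\|K_u^d\|\le\kappa^d\|u\|^d(d!)^{-1/p}$. Hence $I-K_u$ is invertible, and its inverse depends smoothly on $u$. The mild solution $x_u=T(\cdot)x_0+\Phi(u\cdot g(x_u))$ and its derivative in a direction $v$ are
$$
x_u=T(\cdot)x_0+(I-K_u)^{-1}\Phi\big(u\cdot g(T(\cdot)x_0)\big),\qquad x_u'v=(I-K_u)^{-1}\Phi\big(v\cdot g(x_u)\big).
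$$

**Definition 2.** The *end-point map* is $E_t(u)=x_u(t)$. The *reachable sets* are
$$
\mathcal R_{\tau,R}=\{E_t(u):0\le t\le\tau,\ u\in\mathcal U_R\},\qquad \mathcal R_\tau=\bigcup_{R>0}\mathcal R_{\tau,R},\qquad\mathcal R=\bigcup_{\tau>0}\mathcal R_\tau .
$$

To treat all terminal times together, we move them to $\tau$. For $w\in\mathcal U$ and $\zeta\in L^\infty(0,\tau;Z)^m$, put
$$
\Gamma(w,\zeta)v=\big[(I-K_w)^{-1}\Phi(v\cdot\zeta)\big](\tau).
$$
The operator $\Gamma(w,\zeta)\in\mathcal L(\mathcal U,X)$ is norm continuous in $(w,\zeta)$. Let $S_t$ be the delay by $\tau-t$ on $\mathcal U$, with zero inserted on $(0,\tau-t)$. For continuous $\zeta$, let $\zeta^t(s)=\zeta(\max\{s-\tau+t,0\})$. Since $\Phi$ commutes with delays,
$$
E_t(u)=T(t)x_0+\Gamma\big(S_tu,\,g(T(\cdot)x_0)^t\big)S_tu,\qquad E_t'(w)=\Gamma\big(S_tw,\,g(x_w)^t\big)S_t. \tag{2}
$$

### 2.1. Volterra expansion and Taylor remainders

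Admissibility makes the $d$-th Volterra term bounded on all of $L^p(\Xi^d)$, which is stronger than boundedness as a multilinear map.

**Lemma 1.** *There are $c>0$ and operators $L_{d,t}\in\mathcal L(L^p(\Xi^d),X)$, invariant under permutations of the variables, such that for $0\le t\le\tau$*
$$
E_t(u)=T(t)x_0+\sum_{d\ge1}L_{d,t}u^{\otimes d},\qquad\|L_{d,t}\|\le c\,\kappa^d(d!)^{-1/p}.
$$
*For every $\phi\in X^*$, the map $t\mapsto L_{d,t}^*\phi\in L^q(\Xi^d)$ is continuous.*

*Proof.* Fix a continuous $\zeta$ and let $\|\zeta\|_\infty=\max_i\sup_s\|\zeta_i(s)\|$. On the span of the elementary tensors, define a linear map by
$$
M_d(f_1\otimes\dots\otimes f_d)=K_{f_d}\cdots K_{f_2}\Phi(f_1\cdot\zeta).
$$
For $d\ge2$ we have $M_df=\Phi(\sum_iG_ih_i)$, where $h_i(s)=[M_{d-1}f(\cdot,(s,i))](s)$. By (1) and induction,
$$
\|(M_df)(t)\|\le\kappa^d\|\zeta\|_\infty\|f\|_{L^p(\{s_1<\dots<s_d<t\})}.
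$$
Extend $M_d$ by density and put $L_d(\zeta)f=(M_d\operatorname{Sym}f)(\tau)$, where $\operatorname{Sym}$ averages over all permutations of the variables. This operator is linear in $\zeta$ and has norm at most $\kappa^d\|\zeta\|_\infty(d!)^{-1/p}$. The Neumann series gives $\Gamma(u,\zeta)u=\sum_dL_d(\zeta)u^{\otimes d}$.

By (2), we may take $L_{d,t}=L_d\big(g(T(\cdot)x_0)^t\big)S_t^{\otimes d}$. The first factor is norm continuous in $t$. The adjoint of the second is a translation, which is strongly continuous because $q<\infty$. ∎

Let $P_k$ average each component of $u\in\mathcal U$ over the dyadic intervals of length $2^{-k}\tau$. It is a contraction of finite rank.

**Lemma 2.** *For every $R>0$ and $\phi\in X^*$,*
$$
\sup_{t\le\tau,\ u\in\mathcal U_R}|\langle\phi,E_t(u)-E_t(P_ku)\rangle|\to0\qquad(k\to\infty).
$$
*Moreover, $\mathcal R_{\tau,R}$ is weakly compact.*

*Proof.* The expression under the supremum is at most $\sum_dR^d\|(I-P_k^{\otimes d})L_{d,t}^*\phi\|_q$. The conditional expectations $P_k^{\otimes d}$ converge to the identity uniformly on compact subsets of $L^q(\Xi^d)$. Lemma 1 and dominated convergence give the first claim.

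Give $\mathcal U_R$ the weak topology, in which it is compact. The functions $(t,u)\mapsto\langle\phi,E_t(P_ku)\rangle$ are continuous, and so is their uniform limit. Thus $\mathcal R_{\tau,R}$ is a weakly continuous image of a compact space. ∎

Given $k_0<k_1<\cdots$, a time $t\in[0,\tau]$ and $u\in\mathcal U_R$, we write
$$
w_n=P_{k_n}u,\qquad v_n=w_n-w_{n-1},\qquad\rho_n=E_t(w_n)-E_t(w_{n-1})-E_t'(w_{n-1})v_n. \tag{3}
$$

**Lemma 3.** *The following hold with constants independent of $t$, $u\in\mathcal U_R$ and $(k_n)$.*

*(i) $\|\rho_n\|\le C\|v_n\|^2$.*

*(ii) For every $\eta>0$ there is a set $M\subset\mathbb N$, depending on $u$ and $(k_n)$, such that*
$$
\sum_{n\notin M}\|\rho_n\|\le C_\eta,\qquad\mathbb E\Big\|\sum_{n\in M,\ n\le N}\varepsilon_n\rho_n\Big\|\le\eta\quad\text{for all }N.
$$

*Proof.* Taylor's formula gives
$$
\rho_n=\int_0^1(1-\theta)\sum_{d\ge2}d(d-1)L_{d,t}\big(v_n\otimes v_n\otimes(w_{n-1}+\theta v_n)^{\otimes(d-2)}\big)\,d\theta. \tag{4}
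$$
Since $\|w_{n-1}+\theta v_n\|\le R$, part (i) follows from Lemma 1.

The sequence $(w_n)$ is a martingale. Put $V=(\sum_n|v_n|^2)^{1/2}$ and $w^*=\sup_n|w_n|$. Burkholder's square function inequality [9] and Doob's maximal inequality give $\|V\|_p+\|w^*\|_p\le C_pR$. If $p\le2$, then $\sum_n\|v_n\|_p^2\le\|V\|_p^2$, so (ii) holds with $M=\emptyset$.

Let $p>2$, and let $M'\subset\mathbb N$ be finite. We have $|w_{n-1}+\theta v_n|\le w^*$. Khintchine's inequality, applied pointwise on $\Xi^d$, yields
$$
\mathbb E\Big\|\sum_{n\in M'}\varepsilon_nv_n\otimes v_n\otimes(w_{n-1}+\theta v_n)^{\otimes(d-2)}\Big\|_p\le C_p\|w^*\|_p^{d-2}\Big\|\Big(\sum_{n\in M'}|v_n|^2\otimes|v_n|^2\Big)^{1/2}\Big\|_p .
$$
By the triangle inequality in $L^{p/2}$ in the second variable, the last norm is at most $\|V\|_p\max_{n\in M'}\|v_n\|_p$. Inserting this in (4), we obtain
$$
\mathbb E\Big\|\sum_{n\in M'}\varepsilon_n\rho_n\Big\|\le C'\max_{n\in M'}\|v_n\|.
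$$
Take $M=\{n:\|v_n\|\le\eta/C'\}$. Since $\sum_n\|v_n\|_p^p\le\|V\|_p^p$, its complement has at most $C\eta^{-p}$ elements. Part (i) completes the proof. ∎

### 2.2. Approximation by time-invariant input maps

**Definition 3.** A *parallel input map* is an operator $\Theta\in\mathcal L(\mathcal U,X)$ of the form
$$
\Theta v=\sum_{i=1}^m\sum_{j=1}^J\int_0^hT_{-1}(r)\,b_{ij}\,v_i(jh-r)\,dr,\qquad h=\tau/J,
$$
where the vectors $b_{ij}\in X_{-1}$ are $L^p$-admissible.

Thus $\Theta$ cuts the control into $J$ pieces and feeds them simultaneously into a linear system with generator $A$ and $mJ$ inputs.

**Proposition 1.** *Let $W\subset\mathcal U$ be compact and $\epsilon>0$. There is a finite set $\mathcal F$ of parallel input maps such that, for every $(t,w)\in[0,\tau]\times W$, some $\Theta\in\mathcal F$ satisfies $\|E_t'(w)-\Theta S_t\|\le\epsilon$.*

*Proof.* *Step 1: Reduction.* The factor $\Gamma(S_tw,g(x_w)^t)$ in (2) is norm continuous in $(t,w)$. By compactness, it suffices to approximate a single operator $\Gamma(w,\zeta)$, with $\zeta$ continuous, by parallel input maps. By continuity of $\Gamma$, we may assume instead that $w\in C_c^\infty(0,\tau)^m$ and that $\zeta$ is a step function on a uniform partition. Refine this partition into intervals $I_j=((j-1)h,jh]$, and put $\beta(s)=jh-s$ on $I_j$.

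Extend $w$ by zero, and set $w_\sigma=w(\cdot+\sigma)$ and $Q(\sigma)\xi=[(I-K_{w_\sigma})^{-1}\xi](\tau)$. Since $w$ is smooth, $Q$ is continuously differentiable on $[0,\tau]$ in the operator norm. Define
$$
\Theta v=Q(0)\Phi(v\cdot\zeta)+\int_0^hQ'(\sigma)\Phi\big(1_{\{\beta>\sigma\}}v\cdot\zeta\big)\,d\sigma.
$$
Then $\|\Theta-\Gamma(w,\zeta)\|\le Ch$ with $C$ independent of $h$. It remains to show that $\Theta$ is a parallel input map.

By linearity, we consider a scalar function $v$ supported in $I_j$ and placed in the $i$-th component. Let $b$ be the constant value of $B\zeta_i$ on $I_j$, which is an admissible vector. Then $\Theta v$ equals
$$
\Theta^bv:=Q(0)\Phi^bv+\int_0^hQ'(\sigma)\Phi^b\big(1_{\{\beta>\sigma\}}v\big)\,d\sigma.
$$
We compute this expression for an arbitrary admissible vector $b$.

*Step 2: The case $b\in X$.* Let $U(t,s)$ be the propagator of $\dot x=Ax+B\sum_iw_iG_ix$. Fubini's theorem in $X_{-1}$ and the injectivity of $I-K_{w_\sigma}$ give Duhamel's formula
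$$
Q(\sigma)\Phi^bv=\int_0^\tau U(\tau+\sigma,s+\sigma)b\,v(s)\,ds.
$$
The kernel equals $[(I-K_{w_{s+\sigma}})^{-1}T(\cdot)b](\tau-s)$, so its $\sigma$-derivative is jointly continuous. A second application of Fubini's theorem gives
$$
\Theta^bv=\int_{I_j}U\big(\tau+\beta(s),s+\beta(s)\big)b\,v(s)\,ds.
$$
Now $s+\beta(s)=jh$, and $U(\tau+r,\tau)=T(r)$ because $w$ vanishes after $\tau$. Therefore
$$
\Theta^bv=\int_0^hT(r)\,U(\tau,jh)b\;v(jh-r)\,dr. \tag{5}
$$

*Step 3: General admissible $b$.* Put $b_\lambda=\lambda(\lambda-A_{-1})^{-1}b\in X$ and $c_\lambda=U(\tau,jh)b_\lambda$. As $\lambda\to\infty$, the operators $\Phi^{b_\lambda}=\lambda(\lambda-A)^{-1}\Phi^b$ are uniformly bounded and converge strongly to $\Phi^b$. Hence $\Theta^{b_\lambda}v\to\Theta^bv$ in $X$.

For $c\in X$ and large $\mu$,
$$
\int_0^he^{-\mu r}T(r)c\,dr=(I-e^{-\mu h}T(h))(\mu-A)^{-1}c, \tag{6}
$$
and $I-e^{-\mu h}T(h)$ is invertible. Taking $v(jh-r)=e^{-\mu r}$ in (5) therefore shows that $c_\lambda$ converges in $X_{-1}$. Call the limit $b_{ij}$. Passing to the limit in (5), we obtain
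$$
\int_0^hT_{-1}(r)b_{ij}\,v(jh-r)\,dr=\Theta^bv\in X\qquad\text{for all }v\in L^p(I_j).
$$
Thus $b_{ij}$ is admissible, and $\Theta$ has the required form. ∎

## 3. Controllability properties of bilinear control systems

### 3.1. Reduction to linear systems

**Theorem 1.** *Let $A$ generate a $C_0$-semigroup on a Banach space $X$, and let $1<p<\infty$. The following are equivalent.*

*(a) For some $L^p$-admissible system $(\Sigma)$ with generator $A$ and finitely many controls, and some $x_0\in X$, the linear span of $\mathcal R$ is not meagre in $X$.*

*(b) For some $N\in\mathbb N$ there is an $L^p$-admissible $\tilde B\in\mathcal L(\mathbb R^N,X_{-1})$ such that $(A,\tilde B)$ is exactly controllable.*

*Proof.* If (b) holds, take $B_1=0$ and $B_2=\tilde B$. For the converse, assume that (a) holds and (b) fails.

*Step 1: A norming set.* The span of $\mathcal R$ is the union over $n\in\mathbb N$ of the absolutely convex hulls of $n\mathcal R_{n,n}$. Hence, for some $\tau,R,\delta>0$, the closed absolutely convex hull of $\mathcal R_{\tau,R}$ contains the ball of radius $\delta$ about $0$. Consequently,
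$$
\delta\|\phi\|\le\sup_{t\le\tau,\ u\in\mathcal U_R}|\langle\phi,E_t(u)\rangle|,\qquad\phi\in X^*. \tag{7}
$$
This hull is weakly compact by Lemma 2 and Krein's theorem, so $X$ is reflexive.

*Step 2: Almost invisible functionals.* We claim that for every compact $W\subset\mathcal U$ and $\epsilon>0$ there is $\phi\in X^*$ with
$$
\|\phi\|=1,\qquad|\langle\phi,E_t(w)\rangle|\le\epsilon,\qquad\|E_t'(w)^*\phi\|\le\epsilon\qquad(t\le\tau,\ w\in W). \tag{8}
$$
Take $\mathcal F$ from Proposition 1 with accuracy $\epsilon/2$. Choose $y_1,\dots,y_l\in D(A)$ forming an $\epsilon/2$-net for the compact set $\{E_t(w):t\le\tau,\ w\in W\}$. By (6), each $y_\nu$ has the form $(\Phi^{b_\nu}v)(\tau)$ with $b_\nu\in X$.

Let the columns of $\tilde B$ be these vectors $b_\nu$ together with all the vectors $b_{ij}$ occurring in $\mathcal F$. The range of the input map of $(A,\tilde B)$ at time $\tau$ contains the range of
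$$
\mathcal U^{\mathcal F}\times\mathbb R^l\to X,\qquad\big((v_\Theta),(a_\nu)\big)\mapsto\sum_{\Theta\in\mathcal F}\Theta v_\Theta+\sum_\nu a_\nu y_\nu .
$$
Since (b) fails, this operator is not onto, so its adjoint is not bounded below. Hence some unit functional $\phi$ satisfies $\|\Theta^*\phi\|\le\epsilon/2$ and $|\langle\phi,y_\nu\rangle|\le\epsilon/2$ for all $\Theta$ and $\nu$. This gives (8).

*Step 3: Gliding hump.* Put $k_0=0$. Given $k_{n-1}$, choose $\phi_n$ as in (8) with $W=P_{k_{n-1}}\mathcal U_R$ and $\epsilon=2^{-n}$. Then use Lemma 2 to choose $k_n>k_{n-1}$ with
$$
|\langle\phi_n,E_t(u)-E_t(P_{k_n}u)\rangle|\le2^{-n}\qquad(t\le\tau,\ u\in\mathcal U_R).
$$
In the notation (3), it follows that
$$
|\langle\phi_n,E_t(u)\rangle|\le(2+2R)2^{-n}+|\langle\phi_n,\rho_n\rangle|. \tag{9}
$$

*Step 4: Conclusion.* Let $a_N=\max\{\|\sum_{n\le N}\alpha_n\phi_n\|:|\alpha_n|\le1\}$. Fix $t$ and $u$, and take $M$ from Lemma 3 with $\eta=\delta/2$. Let $\alpha_n$ be the sign of $\langle\phi_n,\rho_n\rangle$. With all sums running over $n\in M$, $n\le N$,
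$$
\sum|\langle\phi_n,\rho_n\rangle|=\mathbb E\Big\langle\sum\varepsilon_n\alpha_n\phi_n,\sum\varepsilon_n\rho_n\Big\rangle\le\frac\delta2a_N.
$$
Together with (7) and (9), this gives
$$
\delta a_N\le\sup_{t,u}\sum_{n\le N}|\langle\phi_n,E_t(u)\rangle|\le2+2R+C_{\delta/2}+\frac\delta2a_N.
$$
Thus $\sup_Na_N<\infty$. By the Bessaga–Pełczyński theorem [1, Sec. 2.4], in a Banach space containing no copy of $c_0$ this bound forces $\sum\phi_n$ to converge in norm. The space $X^*$ is reflexive and $\|\phi_n\|=1$, so we have a contradiction. ∎

**Remark 1.** Under (b), the space $X$ is a quotient of $L^p(0,1)$ and $A$ has compact resolvent. For the latter, compose the surjective input map with $(\mu-A)^{-1}$. The result is an integral operator with a continuous $\mathcal L(\mathbb R^N,X)$-valued kernel, hence compact. The open mapping theorem then shows that $(\mu-A)^{-1}$ is compact. If either property fails, every $L^p$-admissible system with finitely many controls stays in a meagre subspace.

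### 3.2. The minimal time for skew-adjoint generators

Now let $p=2$ and let $X$ be an infinite-dimensional Hilbert space. We assume that $A$ is the orthogonal sum of a skew-adjoint operator $A_s$ and an operator on a finite-dimensional, possibly trivial, space. For an interval $\Lambda\subset[0,\infty)$, let $\Pi_\Lambda$ be the spectral projection of $|A_s|=(-A_s^2)^{1/2}$, extended by zero to $X$. Define
$$
\operatorname{dens}A=\lim_{\ell\to\infty}\frac1\ell\sup_{a\ge0}\,\dim_{\mathbb R}\operatorname{ran}\Pi_{[a,a+\ell)}\in[0,\infty].
$$
The limit exists by subadditivity.

We first count the degrees of freedom of a parallel input map in a frequency window, following the idea of Landau [15].

**Lemma 4.** *For every parallel input map $\Theta$ there is $C>0$ such that, for every interval $\Lambda\subset[0,\infty)$ of finite length $\ell\ge1$,*
$$
\Pi_\Lambda\Theta=\Theta_1+\Theta_2,\qquad\operatorname{rank}\Theta_1\le\frac{m\tau\ell}\pi+C,\qquad\|\Theta_2\|_{\rm HS}^2\le C\log(2+\ell),
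$$
*where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof.* Consider one block $\Psi v=\int_0^hT_{-1}(r)b\,v(r)\,dr$. We may discard the finite-dimensional summand. After complexification, let $\mu$ be the spectral measure of $b$ for $-iA_s$. It is finite on bounded sets, and
$$
\|\Pi_\Lambda\Psi v\|^2=\int_{|\lambda|\in\Lambda}\Big|\int_0^he^{i\lambda r}v(r)\,dr\Big|^2d\mu(\lambda).
$$
Since $\Psi$ is bounded, testing with $v(r)=e^{-iar}$ gives $\sup_{a\in\mathbb R}\mu([a,a+1])<\infty$.

Let $e_k(r)=h^{-1/2}e^{-i\omega_kr}$ with $\omega_k=2\pi k/h$, $k\in\mathbb Z$. The orthogonal projection $P$ onto $\operatorname{span}\{e_k:|\omega_k|\in\Lambda\}$ preserves real functions and has rank at most $h\ell/\pi+2$. Furthermore,
$$
\begin{aligned}
\|\Pi_\Lambda\Psi(I-P)\|_{\rm HS}^2&\le C\int_{|\lambda|\in\Lambda}\sum_{|\omega_k|\notin\Lambda}\frac{d\mu(\lambda)}{(1+|\lambda-\omega_k|)^2}\\
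&\le C\int_{|\lambda|\in\Lambda}\frac{d\mu(\lambda)}{1+\operatorname{dist}(|\lambda|,\partial\Lambda)}\le C\log(2+\ell).
\end{aligned}
$$
Sum over the $mJ$ blocks and use $Jh=\tau$. ∎

**Lemma 5.** *Suppose that $m\tau<\pi\operatorname{dens}A$. Then there is $\gamma>0$ with the following property. Let $\mathcal F$ be a finite set of parallel input maps, $Y'\subset X$ a finite-dimensional subspace, and $\epsilon>0$. There are a finite-dimensional subspace $H\perp Y'$, a unit vector $y\in H$, and vectors $\phi_\Theta\in H$ such that*
$$
\|\phi_\Theta\|\le1,\qquad\langle\phi_\Theta,y\rangle\ge\gamma,\qquad\|\Theta^*\phi_\Theta\|\le\epsilon\qquad(\Theta\in\mathcal F).
$$

*Proof.* Choose $\vartheta$ with $m\tau/\pi<\vartheta<\operatorname{dens}A$, and define $\gamma$ by $3\gamma=1-m\tau/(\pi\vartheta)$. For all large $\ell$ there are an interval $\Lambda$ of length $\ell$ and a subspace $H\subset\operatorname{ran}\Pi_\Lambda\cap(Y')^\perp$ of dimension $D=\lceil\vartheta\ell\rceil$.

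The operator $\Theta_2$ of Lemma 4 has at most $C\epsilon^{-2}\log(2+\ell)$ singular values above $\epsilon$. Hence $\|\Theta^*\phi\|\le\epsilon\|\phi\|$ on a subspace $H_\Theta\subset H$ of codimension at most $m\tau\ell/\pi+o(\ell)$. For large $\ell$ we thus have $\dim H_\Theta\ge2\gamma D$ for all $\Theta\in\mathcal F$.

Choose $y$ uniformly at random on the unit sphere of $H$, and let $\phi_\Theta$ be its orthogonal projection onto $H_\Theta$. The variable $\langle\phi_\Theta,y\rangle=\|\phi_\Theta\|^2$ has mean $a=\dim H_\Theta/D$ and variance $2a(1-a)/(D+2)$. By Chebyshev's inequality, it is less than $\gamma$ with probability at most $1/(\gamma^2D)$. Once $D>|\mathcal F|/\gamma^2$, some $y$ works for all $\Theta$. ∎

**Theorem 2.** *Let $A$ be skew-adjoint, up to a finite-dimensional orthogonal summand, on an infinite-dimensional Hilbert space $X$. Let $m\ge1$ and $\tau>0$.*

*(i) Suppose that $m\tau<\pi\operatorname{dens}A$. Consider any $L^2$-admissible system with generator $A$ and $m$ controls, any $x_0\in X$, and any finite-dimensional subspace $Y\subset X$. Then $\mathcal R_{\tau,R}+Y$ is nowhere dense for every $R>0$. In particular, $\mathcal R_\tau+Y$ is meagre.*

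*(ii) Suppose that $m\tau>\pi\operatorname{dens}A$. Then there are $L^2$-admissible operators $\tilde B_1,\dots,\tilde B_m\in\mathcal L(X,X_{-1})$ and $x_0\in X$ such that, for the system $\dot x=Ax+\sum_iu_i\tilde B_ix$, the set $E_\tau(\mathcal U)$ is a neighbourhood of $x_0$.*

*Proof of (i).* Suppose that the closure of $\mathcal R_{\tau,R}+Y$ contains the closed ball of radius $\delta>0$ about $y_0$. Fix $N\in\mathbb N$ and put $\epsilon=1/N$ and $k_0=0$. We construct $H_n$, $y_n$ and $k_n$ for $n=1,\dots,N$.

Given $k_{n-1}$, let $W=P_{k_{n-1}}\mathcal U_R$ and take $\mathcal F$ from Proposition 1. Let $Y'$ be spanned by $Y$, $y_0$, the spaces $H_1,\dots,H_{n-1}$, and a finite $\epsilon$-net of $\{E_t(w):t\le\tau,\ w\in W\}$. Lemma 5 provides $H_n$, a unit vector $y_n\in H_n$, and finitely many vectors in the unit ball of $H_n$. For every $(t,w)\in[0,\tau]\times W$, one of these vectors $\phi$ satisfies
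$$
\langle\phi,y_n\rangle\ge\gamma,\qquad|\langle\phi,E_t(w)\rangle|\le\epsilon,\qquad\|E_t'(w)^*\phi\|\le2\epsilon. \tag{10}
$$
By Lemma 2, choose $k_n>k_{n-1}$ such that $|\langle\phi,E_t(u)-E_t(P_{k_n}u)\rangle|\le\epsilon$ for all these $\phi$, all $t\le\tau$ and all $u\in\mathcal U_R$.

The vectors $y_1,\dots,y_N$ are orthonormal, so $y=y_0+\delta N^{-1/2}\sum_{n=1}^Ny_n$ lies in the ball. Choose $t\le\tau$, $u\in\mathcal U_R$ and $y'\in Y$ with $\|E_t(u)+y'-y\|\le\epsilon$. Use the notation (3), and let $\phi_n\in H_n$ satisfy (10) for $(t,w_{n-1})$. This vector is orthogonal to $y_0$, to $y'$ and to every $y_j$ with $j\ne n$. By Lemma 3(i),
$$
\frac{\gamma\delta}{\sqrt N}\le\langle\phi_n,y\rangle\le2\epsilon+\langle\phi_n,E_t(w_n)\rangle\le(3+2R)\epsilon+C\|v_n\|^2.
$$
The $v_n$ are orthogonal projections of $u$ onto mutually orthogonal subspaces, so $\sum_n\|v_n\|^2\le R^2$. Summing over $n$ gives
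$$
\gamma\delta\sqrt N\le3+2R+CR^2.
$$
The constants do not depend on $N$, so this fails for large $N$.

*Proof of (ii).* We use a constant reference control to move the frequencies onto a lattice.

*Step 1: Reduction to one control.* Since $\operatorname{dens}A<\infty$, we can write $X=X^0\oplus\ell^2(\mathbb N;\mathbb C)$, where $X^0$ is finite-dimensional and invariant. On the second summand, $A=\operatorname{diag}(i\lambda_k)$ with $2\le\lambda_1\le\lambda_2\le\cdots$. Distribute the indices cyclically among $m$ classes, and attach $X^0$ to the first class. Each of the resulting summands has density $(\operatorname{dens}A)/m$ and receives its own control. We may therefore assume $m=1$.

After moving one mode into $X^0$, there is $\xi_0\in X^0$ such that $\xi_0$ and $A\xi_0$ are linearly independent. Choose a basis $f_1,\dots,f_d$ of $X^0$ with $f_1=-A\xi_0$ and $f_d=\xi_0$. Define $\mathcal Nf_j=f_{j+1}$ for $j<d$ and $\mathcal Nf_d=0$. Let $\chi(\xi)$ be the last coordinate of $\xi$ in this basis.

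*Step 2: New frequencies.* Put $\omega=2\pi/\tau$. Each $\lambda_k$ accounts for two real dimensions. Hence there are $\theta<1$ and $C$ such that every interval of length $\ell$ contains at most $\theta\ell/\omega+C$ of the $\lambda_k$, counted with multiplicity. Starting from $\mu_0=0$, let $\mu_k$ be the smallest multiple of $\omega$ with $\mu_k\ge\lambda_k$ and $\mu_k>\mu_{k-1}$.

Given $k$, let $j\le k$ be the largest index with $\mu_j<\lambda_j+\omega$. It exists because $j=1$ qualifies. Then $\mu_k=\mu_j+(k-j)\omega$ and $(k-j)\omega\le\lambda_k-\lambda_j+C\omega$. Thus
$$
0\le\mu_k-\lambda_k\le(C+1)\omega.
$$
Since $\theta<1$, infinitely many positive multiples of $\omega$ do not occur among the $\mu_k$.

*Step 3: The system.* With $c_k=\mu_k/\lambda_k$, consider
$$
\dot\xi=A\xi+u(\mathcal N-A)\xi,\qquad\dot x_k=i\lambda_kx_k+u\big(i(\mu_k-\lambda_k)x_k+c_k\chi(\xi)\big).
$$
The control operator is the sum of a bounded operator and a rank-one operator with range spanned by the bounded sequence $(c_k)$. The number of $\lambda_k$ in a unit interval is bounded. Hence $\sum_k\lambda_k^{-2}<\infty$, and for $v\in L^2(0,\tau)$ with Fourier transform $\hat v$,
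$$
\sum_k|\hat v(\lambda_k)|^2\le C\|\hat v\|_{H^1(\mathbb R)}^2\le C\|v\|_{L^2}^2.
$$
So the control operator is $L^2$-admissible.

For $u\equiv1$, the state $x_0=(\xi_0,(i/\lambda_k)_k)$ is an equilibrium. The linearization there is
$$
\dot\eta=\mathcal N\eta+vf_1,\qquad\dot z_k=i\mu_kz_k+c_k\chi(\eta)+v,\qquad\eta(0)=0,\quad z(0)=0.
$$
It suffices to show that $v\mapsto(\eta(\tau),z(\tau))$ is onto. The inverse function theorem, applied on the orthogonal complement of the kernel, then gives the claim.

*Step 4: The moment problem.* The first equation is a controllable chain of integrators. It is therefore enough to reach all states with $\eta(\tau)=0$. This condition means that $v$ is orthogonal to the space $\mathcal P$ of polynomials of degree less than $d$. The $d$-th derivative of $\chi(\eta)$ is $v$, so for such $v$ integration by parts gives
$$
z_k(\tau)=\big(1+c_k(i\mu_k)^{-d}\big)\int_0^\tau e^{-i\mu_ks}v(s)\,ds,\qquad|c_k\mu_k^{-d}|\le\tfrac12.
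$$
Let $\mathcal V\subset L^2(0,\tau)$ be the closed span of the functions $\cos\mu_ks$ and $\sin\mu_ks$, $k\ge1$. By Parseval's identity, the integrals above can be prescribed arbitrarily in $\ell^2(\mathbb N;\mathbb C)$ by an element of $\mathcal V$.

We have $\mathcal V\cap\mathcal P=\{0\}$. Indeed, elements of $\mathcal V$ have mean zero and infinitely many vanishing Fourier coefficients. In contrast, the Fourier coefficient of a nonconstant polynomial at $\mu\in\omega\mathbb Z\setminus\{0\}$ is a nonzero polynomial in $1/\mu$. The projection of $\mathcal P$ to $\mathcal V^\perp$ is thus injective. Consequently, every element of $\mathcal V$ can be made orthogonal to $\mathcal P$ by adding an element of $\mathcal V^\perp$. This does not change the prescribed integrals. ∎

**Remark 2.** The number $N$ in Theorem 1 cannot be bounded in terms of $m$. By the Hautus test, $N$ is at least the geometric multiplicity of every eigenvalue of the complexified generator. In Theorem 2(ii), one control suffices in large time whenever $\operatorname{dens}A<\infty$, whatever the multiplicities are.

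## 4. Obstructions to controllability for various examples

### 4.1. Bilinear Schrödinger equation

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain and $W_1,\dots,W_m\in C^3(\overline\Omega;\mathbb R)$. Consider
$$
i\partial_t\psi=-\Delta\psi+\sum_{j=1}^mu_j(t)W_j\psi,\qquad\psi|_{\partial\Omega}=0,
$$
with real $L^2$ controls. The state space is
$$
X=H^3_{(0)}=\{\psi\in H^3(\Omega):\psi=\Delta\psi=0\text{ on }\partial\Omega\},\qquad\|\psi\|_X=\|\nabla\Delta\psi\|_{L^2}.
$$
Let $\mathcal S=\{\psi\in X:\|\psi\|_{L^2}=1\}$, with the topology of $X$. For $n=m=1$ and generic $W_1$, the equation is exactly controllable in $\mathcal S$ near the ground state in any positive time [6].

**Proposition 2.** *Let $\psi_0\in\mathcal S$. If $n\ge3$, then $\mathcal R$ is meagre in $\mathcal S$. If $n=2$, then $\mathcal R_\tau$ is meagre in $\mathcal S$ for every $\tau<|\Omega|/(2m)$.*

*Proof.* The operator $A=i\Delta$ is skew-adjoint on $X$, and $X_{-1}=H_0^1$. Take $Z=H^3\cap H_0^1$ and $F(u,\psi)=-i\sum_ju_jW_j\psi$, and let $B_1\colon Z\to X_{-1}$ be the inclusion.

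The admissibility of $B_1$ is known [6, 19], and we recall the argument. Let $\varphi$ be a free solution that is a finite sum of eigenmodes. For $f\in Z$,
$$
\langle f,\Delta^2\varphi\rangle_{L^2}=-\langle\nabla\Delta f,\nabla\varphi\rangle_{L^2}+\int_{\partial\Omega}\Delta f\,\overline{\partial_\nu\varphi}.
$$
The trace estimate $\|\partial_\nu\varphi\|_{L^2((0,\tau)\times\partial\Omega)}\le C\|\nabla\varphi(\tau)\|_{L^2}$ from [16] therefore gives, for $f\in L^2(0,\tau;Z)$,
$$
|\langle(\Phi f)(\tau),\Delta^2\varphi(\tau)\rangle_{L^2}|\le C\|f\|_{L^2(0,\tau;Z)}\|\nabla\varphi(\tau)\|_{L^2}.
$$
This means that $(\Phi f)(\tau)\in X$.

By Weyl's law, $\operatorname{dens}A=\infty$ for $n\ge3$. For $n=2$, the eigenvalue counting function is asymptotic to $|\Omega|\lambda/(4\pi)$. Counting real dimensions, we get $\operatorname{dens}A\ge|\Omega|/(2\pi)$. So Theorem 2(i) applies for the stated times.

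Suppose that $\mathcal R_{\tau,R}$ were dense in a neighbourhood $O\subset\mathcal S$ of some $\psi_*$. By the implicit function theorem, $O+\mathbb R\psi_*$ is a neighbourhood of $\psi_*$ in $X$. This contradicts Theorem 2(i) with $Y=\mathbb R\psi_*$. Taking countable unions finishes the proof. ∎

Thus the theorem of [6] has no analogue in $H^3_{(0)}$ for $n\ge3$, near any state and with controls of any size. Proposition 2 does not exclude reaching all targets in a smoother space.

### 4.2. Bilinear wave equation

Let $\mu_1,\dots,\mu_m\in H^2(0,1)$ and consider
$$
\partial_t^2w=\partial_\xi^2w+\sum_{j=1}^mu_j(t)\mu_j(\xi)w,\qquad\partial_\xi w(t,0)=\partial_\xi w(t,1)=0.
$$
The state space is $X=H^3_N\times H^2_N$, where $H^k_N=\{f\in H^k(0,1):f'(0)=f'(1)=0\}$. Take $Z=H^2(0,1)$, $F(u,(w,\dot w))=\sum_ju_j\mu_jw$ and $B_1f=(0,f)$.

We have $Z=H_N^2\oplus\operatorname{span}\{\xi,\xi^2\}$, and $B_1$ maps the first summand boundedly into $X$. The cosine coefficients of $\xi$ and $\xi^2$ are $O(k^{-2})$. Bessel's inequality therefore shows that $B_1$ is $L^2$-admissible.

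The constants form a two-dimensional invariant subspace. On the functions with mean zero, $A$ is skew-adjoint for the norm $(\|w'''\|_{L^2}^2+\|\dot w''\|_{L^2}^2)^{1/2}$. Its frequencies are $k\pi$, $k\ge1$, each of real multiplicity two, so $\operatorname{dens}A=2/\pi$.

By Theorem 2(i), $\mathcal R_\tau$ is meagre for $\tau<2/m$, for every initial state and all $\mu_j$. For $m=1$ and generic $\mu_1$, local exact controllability holds for $\tau>2$ [4]. The critical time of that local theory therefore cannot be lowered by large controls or by another choice of initial state.

### 4.3. Fokker–Planck equation and district heating pipe

The generators of the two diffusion models in [11] are self-adjoint and negative for an equivalent inner product on $L^2$. For such operators, Theorem 1 gives a much stronger spectral restriction.

**Proposition 3.** *Let $A$ be self-adjoint and negative, and suppose that (a) of Theorem 1 holds for some $p\in(1,\infty)$. Then $A$ has compact resolvent, and $-A$ has $O(\log\lambda)$ eigenvalues below $\lambda$ as $\lambda\to\infty$.*

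*Proof.* The resolvent is compact by Remark 1. Take $\tilde B$ and $N$ from (b), and put $y_\phi(s)=\tilde B^*T(s)\phi$ for $\phi\in D(A)$. By duality, there are $\tau,c,K>0$ with
$$
c\|\phi\|\le\|y_\phi\|_{L^q(0,\tau)}\le K\|\phi\|.
$$
Choose $a>0$ and then $J\in\mathbb N$ such that $Ke^{-a}+2aK/J<c$. Let $\phi$ lie in the spectral subspace of $-A$ for $[\lambda,2\lambda]$, where $\lambda\ge a/\tau$. On $(a/\lambda,\tau)$, the norm of $y_\phi$ is at most $K\|T(a/\lambda)\phi\|\le Ke^{-a}\|\phi\|$.

Split $(0,a/\lambda)$ into $J$ equal intervals, and suppose that $y_\phi$ has mean zero on each. Since $\dot y_\phi=y_{A\phi}$, Poincaré's inequality bounds the norm of $y_\phi$ on $(0,a/\lambda)$ by $2aK\|\phi\|/J$. It follows that $\phi=0$. The spectral subspace thus has dimension at most $NJ$. Summing over dyadic values of $\lambda$ proves the claim. ∎

For the Fokker–Planck operator in dimension $n$, and for the pipe with $n=1$, the eigenvalue counting function is comparable to $\lambda^{n/2}$. Hence their reachable sets lie in meagre subspaces of $L^2$. This holds for any finite family of $L^p$-admissible controls, whether additive or multiplicative, distributed or on the boundary.

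## 5. Conclusion

For $1<p<\infty$ and finitely many controls, admissible bilinear systems can reach an open set for exactly the same generators as admissible linear systems. For skew-adjoint generators and $m$ real $L^2$ controls, the infimum of the possible control times is $\pi(\operatorname{dens}A)/m$. Multiplicative controls can overcome eigenvalue multiplicities, but they cannot overcome the density of the spectrum.

We have not treated the exponents $p=1$ and $p=\infty$, or the borderline case $m\tau=\pi\operatorname{dens}A$. The control operators in Theorem 2(ii) are constructed for the purpose. We do not know whether multiplication by potentials can attain the same bound for the Schrödinger equation on a planar domain.
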